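\documentclass[journal, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{Fastest Convergence of Linear Time-Invariant Vehicle Following On A Ring Road: Role of Symmetry and Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question about automated vehicles in a bounded space is how quickly they can reach their equilibrium configuration. We study it on a single-lane ring road where every vehicle follows its predecessor with a linear time-invariant law of arbitrary finite order. The law may use the vehicle's own motion, its spacing, and the predecessor's speed and communicated acceleration. First, we consider one law with time headway $h$ that must serve every number of vehicles between $N/2$ and $N$. We show that the best exponential rate is $(2\pi+o(1))/(Nh)$ as $N\to\infty$, and that this rate is compatible with a guaranteed transient headway $\theta h$ exactly when $\theta\le 1/2$. Next, we let a coordinator arrange a known number of vehicles into $m$ identically controlled platoons. For $m\ge3$, the supremum of the rate is exactly $\kappa_m/T$, where $T$ is the sum of all time headways and $\kappa_m$ is an explicit constant that decreases from $\kappa_3=24\sqrt3$ and $\kappa_4=16$ to $8$. Communicating accelerations does not change this supremum. String stable laws reach every rate below $8/T$, so the bound is asymptotically sharp for them as $m\to\infty$. For $m\le2$, string stable laws reach arbitrarily large rates. The constructions for the coordinated case do not impose transient safety, and none of the constructions imposes speed or actuator limits.
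\end{abstract}

\section{Introduction}\label{sec:intro}
Stop-and-go waves form on a closed road even when there is no bottleneck \cite{sugiyama}, and automated vehicles can dissipate them \cite{stern}. On such a road a disturbance cannot leave through the tail of a platoon. It circulates until the controllers have removed it, so the value of a stability guarantee depends on its rate.

Pooladsanj, Savla, and Ioannou \cite{psi} studied a ring road on which vehicles keep a constant time headway \cite{ioannou}. They gave conditions for convergence to uniform spacing at high density. At low density, they let a coordinator impose a configuration, such as $m$ equally spaced platoons, by enlarging the time headways of selected vehicles. They also noted that vehicle-to-vehicle (V2V) communication of accelerations provides further gains to tune. Their analysis does not quantify the rate of convergence. For fixed gains and $n$ identical vehicles, a standard long-wave expansion (see, e.g., \cite{cantos}) limits that rate to $O(1/n^2)$. This leaves open how much can be gained by retuning, by V2V communication, or by a controller of higher order.

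Controller-independent limitations for vehicle strings mostly concern the amplification of disturbances along an open chain \cite{seiler,farnam}. Work on cyclic strings has concentrated on conditions for stability and string stability; see \cite{rogge,peters} and the survey \cite{studli}. For open chains with bidirectional sensing, mistuning improves the stability margin from order $1/n^2$ to order $1/n$ \cite{barooah}, and a fixed asymmetry makes it independent of $n$ \cite{hao}. On a ring, one distinguished vehicle can stabilize the flow \cite{zheng} or serve as a buffer \cite{korbmacher}. We are not aware of an earlier determination of the best rate on a ring over controllers of all orders.

In this paper, we determine that rate for linear time-invariant (LTI) laws that use the signals available in \cite{psi}. The starting point is that a rate $\gamma$ forces the transfer function of a platoon to avoid the $m$-th roots of unity on $\re s>-\gamma$, except at $s=0$, where the time headways prescribe its derivative. The tools are classical. The reduction of a formation to simultaneous stabilization appears in \cite{fax}, and conformal maps of slit domains were used for gain margins in \cite{tannenbaum}. The use of omitted-value theorems in simultaneous stabilization, and the resulting contrast between two and three plants, come from \cite{bgmr,bg}. Our extremal function is a Hurwitz covering \cite{hurwitz,minda}, computed by the triangle-map method that underlies the Landau-type theorems in \cite{krs,kr}. What we add is the solution of the ring road problem, including the fact that the modular function yields string stable vehicles.

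Within this class of laws, our contributions are the following:
\begin{enumerate}
\item If one law with time headway $h$ serves all $n\in[N/2,N]$, the best rate is $(2\pi+o(1))/(Nh)$, and a retuning of the controller of \cite{psi} attains it. A guaranteed transient headway $\theta h$ leaves the constant $2\pi$ unchanged for $\theta\le1/2$. It lowers the constant for $1/2<\theta<1$, where we determine it within a factor of $5$;
\item For $m\ge3$ identically controlled platoons with total time headway $T$, the supremum of the rate is exactly $\kappa_m/T$, with $\kappa_m$ given in \eqref{eq:kappa}, whether or not accelerations are communicated;
\item String stable laws without communication reach every rate below $8/T$, which is optimal up to a factor $1+O(1/m^2)$. For $m\le2$ they reach every rate.
\end{enumerate}

Section \ref{sec:form} introduces the model. Sections \ref{sec:nocoord} and \ref{sec:coord} treat the ring without and with a coordinator. Section \ref{sec:num} evaluates the bounds in examples, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

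\section{Problem Formulation}\label{sec:form}
\subsection{Basic Notations}
There are $n\ge2$ vehicles of length $L$ on a ring of perimeter $P$. Vehicle $i$ follows vehicle $i+1$, with indices taken modulo $n$. Its spacing, speed, and acceleration are $y_i$, $v_i$, and $a_i$, and $\sum_i y_i=P-nL$. The standstill distance is $S_0$, and $P>n(L+S_0)$. As in \cite{psi}, the subscripts $e$ and $l$ refer to an ego vehicle and its lead vehicle.

We write $j$ for the imaginary unit and $\D$ for the open unit disc. A meromorphic function is called \emph{real} if it commutes with complex conjugation.

\subsection{Vehicle Model and Control Laws}
We use the feedback-linearized model of \cite{psi},
\begin{equation*}
\dot y_e=v_l-v_e,\qquad \dot v_e=a_e,\qquad \dot a_e=u_e .
\end{equation*}
We consider the phase in which all vehicles are in the following mode and all gains have reached their final values. This is the LTI system on which the ring stability arguments of \cite{psi} rest. Mode switches, the speed limit, and saturations are not part of it.

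A \emph{law} is a real system of any finite order,
\begin{equation*}
\dot\xi=A_c\xi+B_c\eta,\qquad u_e=C_c\xi+D_c\eta,\qquad \eta=(y_e-S_0,\,v_e,\,a_e,\,v_l,\,a_l)^{\top}.
\end{equation*}
It is \emph{without V2V} if it does not use $a_l$. With $z_e=(y_e-S_0,v_e,a_e,\xi)$, the controlled vehicle has the form
\begin{equation*}
\dot z_e=Az_e+Bv_l+B'a_l,\qquad v_e=Cz_e,\qquad CB'=0 .
\end{equation*}
Its speed transfer function is
\begin{equation*}
G(s)=C(sI-A)^{-1}(B+AB')=\frac{Q(s)}{F(s)},\qquad F(s)=\det(sI-A),
\end{equation*}
where common factors of $Q$ and $F$ are kept. The law has \emph{time headway} $h>0$ if $A$ is invertible and the equilibrium for a constant $v_l$ satisfies $y_e=hv_l+S_0$. The transfer function from $v_l$ to $y_e-S_0$ is $(1-G)/s$. Hence, for invertible $A$, this condition is equivalent to
\begin{equation}\label{eq:interp}
G(0)=1,\qquad G'(0)=-h .
\end{equation}

For example, the following-mode controller of \cite{psi} is
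\begin{equation}\label{eq:psilaw}
u_e=K_aa_e+C_p\delta_e+C_v(v_l-v_e)+\xi,\qquad \dot\xi=C_q\delta_e+C_s(v_l-v_e),
\end{equation}
where $\delta_e=y_e-hv_e-S_0$. For $C_q\ne0$ it has time headway $h$, and
\begin{equation}\label{eq:psiG}
\begin{aligned}
Q&=C_vs^2+(C_p+C_s)s+C_q,\\
F&=s^4-K_as^3+(hC_p+C_v)s^2+(C_p+hC_q+C_s)s+C_q .
\end{aligned}
\end{equation}
Its V2V extension in \cite{psi} is also a law in our sense. Relaying data from vehicles further ahead is not covered.

\subsection{Rate of Convergence}
Let vehicle $i$ use a law with time headway $h_i$, and put $T=\sum_ih_i$. In the coordinates $z_i-B_i'v_{i+1}$, the ring is a cyclic connection of the strictly proper systems $(A_i,B_i+A_iB_i',C_i)$. Its characteristic polynomial is therefore
\begin{equation}\label{eq:chi}
\chi=\prod_{i=1}^nF_i-\prod_{i=1}^nQ_i=\Big(1-\prod_{i=1}^nG_i\Big)\prod_{i=1}^nF_i .
\end{equation}
By \eqref{eq:interp}, $\chi(0)=0$ and $\chi'(0)=T\prod_iF_i(0)\neq0$. This simple root corresponds to the conservation of $\sum_iy_i$. For a given perimeter there is a unique equilibrium, whose speed $v^*$ satisfies
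\begin{equation}\label{eq:T}
Tv^*=P-n(L+S_0).
\end{equation}
The other roots of $\chi$ govern the deviation from that equilibrium. We define the \emph{rate} as
\begin{equation*}
\gamma=-\max\{\re s:\ \chi(s)=0,\ s\ne0\}.
\end{equation*}
The worst-case deviation then behaves like $e^{-\gamma t}$, up to a polynomial factor.

\subsection{String Stability and Safety}
We use two requirements on an individual law with time headway $h$:
\begin{enumerate}
\item \textbf{String stability}: $A$ is Hurwitz and $|G(j\omega)|\le1$ for all real $\omega$.
\item \textbf{$\theta$-safety}, for $0\le\theta\le1$: $A$ is Hurwitz, and both $G$ and
\begin{equation}\label{eq:M}
M(s)=\frac{1-G(s)}{s}-\theta hG(s)
\end{equation}
have nonnegative impulse responses.
\end{enumerate}
To interpret the second requirement, start the ego vehicle from rest, $z_e=0$, behind a lead vehicle that starts from rest and never reverses. The sign conditions say that $v_e\ge0$ and $y_e\ge S_0+\theta hv_e$ at all times, however the lead vehicle accelerates or brakes. A $\theta$-safe law is string stable, and it meets the impulse response condition that \cite{psi} uses for passenger comfort.

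\section{Vehicles On a Ring Road Without Coordination}\label{sec:nocoord}
Without a coordinator the vehicles are not told $n$, so one law has to serve a range of densities. Let $\gamma_n$ be the rate of a ring of $n$ copies of a law. For a fixed $h>0$, define
\begin{equation*}
r_N=\sup\ \min_{N/2\le n\le N}\gamma_n ,
\end{equation*}
where the supremum is over all laws with time headway $h$, with or without V2V. Let $r_N(\theta)$ be the same supremum over $\theta$-safe laws. The gains and the order of the law may depend on $N$.

\begin{theorem}\label{thm:unknown}
The following hold as $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $Nh\,r_N\to2\pi$.
\item If $0\le\theta\le\frac12$, then $Nh\,r_N(\theta)\to2\pi$.
\item If $\frac12<\theta<1$, then
\begin{equation*}
\pi\frac{1-\theta}{\theta}\le\liminf Nh\,r_N(\theta)\le\limsup Nh\,r_N(\theta)\le\min\Big\{\frac{2\pi}{4\theta-1},\ 5\pi\frac{1-\theta}{\theta}\Big\}.
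\end{equation*}
\end{enumerate}
All lower bounds remain valid if only laws of the form \eqref{eq:psilaw} are allowed and the minimum is taken over $2\le n\le N$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{remark}
For a fixed law, \eqref{eq:interp} and the inverse function theorem give a solution $s=2\pi j/(nh)+O(n^{-2})$ of $G(s)=e^{-2\pi j/n}$. Hence $\gamma_n\le O(n^{-2})$. Tuning \eqref{eq:psilaw} to the size of the road thus gains a factor of order $N$. By part (i), higher order and communicated accelerations gain nothing more to leading order.
\end{remark}

\begin{remark}
The tuned gains are given in \eqref{eq:gains}. Once a constant below the stated lower bound is fixed as a target, only $C_q$ depends on $N$. At low frequencies, the law for part (ii) approximately keeps the spacing $S_0+\frac h2v_e+\frac h2\bar v_e$, where $\bar v_e$ is $v_e$ passed through a first-order filter with time constant $Nh/(2\pi)$.
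\end{remark}

\begin{remark}\label{rem:flow}
Part (iii) is a tradeoff between flow and convergence. Suppose that safety requires a headway $h_s$, and take $h=h_s/\theta$. By \eqref{eq:T}, the flow is then $\theta$ times its value on the congested branch of the fundamental diagram of \cite{psi} with headway $h_s$. Giving up the fraction $1-\theta<\frac12$ of the flow buys a rate that lies asymptotically between $\pi(1-\theta)/(Nh_s)$ and $5\pi(1-\theta)/(Nh_s)$. If no flow is given up, then $\theta=1$ and $M(0)=0$. This forces $M\equiv0$, so $G=1/(1+hs)$ and $\gamma_n\le(1-\cos(2\pi/n))/h$.
\end{remark}

\section{Coordination of Vehicles On a Ring Road}\label{sec:coord}
We now let a coordinator announce $n$, $P$, and a configuration, so that the laws may depend on all three. Let $m$ divide $n$, put $\ell=n/m$, and fix time headways $h_i>0$ with $h_{i+\ell}=h_i$. An \emph{$m$-symmetric design} assigns to each vehicle $i$ a law with time headway $h_i$, in such a way that vehicles $i$ and $i+\ell$ use the same law. The $\ell$ laws within one platoon may all differ.

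In the $m$-platoon symmetrical configuration of \cite{psi} with equal platoons, $\ell-1$ followers use the nominal headway and each leader uses a larger one. The symmetrical configuration and the congested ring of identical vehicles both have $m=n$. When the coordinator aims at the free flow speed $V_f$, \eqref{eq:T} gives $T=(P-n(L+S_0))/V_f$ for every $m$.

Let $\psi=\Gamma'/\Gamma$ be the digamma function. For $m\ge3$, define
\begin{equation}\label{eq:kappa}
\kappa_m=8\exp\Big[\psi\big(\tfrac12\big)-\tfrac12\psi\big(\tfrac12-\tfrac1m\big)-\tfrac12\psi\big(\tfrac12+\tfrac1m\big)\Big].
\end{equation}

\begin{theorem}\label{thm:exact}
Let $m\ge3$.
\begin{enumerate}[label=(\roman*)]
\item Every $m$-symmetric design, with or without V2V, has $\gamma\le\kappa_m/T$.
\item For every $0<\gamma_0<\kappa_m/T$, some $m$-symmetric design without V2V has $\gamma>\gamma_0$.
\end{enumerate}
\end{theorem}
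\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

The laws in part (ii) stabilize the ring, but they need not be stable behind a cruising leader. The next theorem shows that little is lost for large $m$ by requiring every vehicle to be string stable. It also shows that the assumption $m\ge3$ is necessary.

\begin{theorem}\label{thm:string}
In each of the following cases, there is an $m$-symmetric design without V2V in which every law is string stable and $\gamma>\gamma_0$:
\begin{enumerate}[label=(\roman*)]
\item $m$ is any divisor of $n$, and $0<\gamma_0<8/T$;
\item $m\in\{1,2\}$, and $\gamma_0>0$ is arbitrary.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\begin{remark}
The Taylor series of $\psi$ at $\frac12$ gives
\begin{equation*}
\log\frac{\kappa_m}{8}=\sum_{k\ge1}\frac{(2^{2k+1}-1)\zeta(2k+1)}{m^{2k}}=\frac{7\zeta(3)}{m^2}+O(m^{-4}),
\end{equation*}
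where $\zeta$ is the Riemann zeta function. Thus $\kappa_m$ decreases to $8$; see Table \ref{tab:kappa}. In particular, the best rate for $n$ identical string stable vehicles with time headway $h$ is $(8+O(n^{-2}))/(nh)$. By comparison with Theorem \ref{thm:unknown}, knowing $n$ exactly is asymptotically worth a factor of $4/\pi$ on the fullest road.
\end{remark}

\begin{table}[h]
\centering
\caption{Supremum of $\gamma T$ over $m$-symmetric designs}\label{tab:kappa}
\begin{tabular}{c|ccccccc}
$m$ & $1,\,2$ & $3$ & $4$ & $6$ & $8$ & $20$ & $m\to\infty$\\ \hline
$\sup\gamma T$ & $\infty$ & $24\sqrt3$ & $16$ & $6\sqrt3$ & $\approx9.20$ & $\approx8.17$ & $8$
\end{tabular}
\end{table}

\begin{remark}
For given $m$ and $T$, the supremum depends neither on the size of the platoons nor on how the headway is divided within them. At density $\rho=n/P$, one lap takes the time $P/v^*=T/(1-\rho(L+S_0))$. Hence, for $m\ge3$, one lap reduces the slowest mode by at most the factor $\exp[\kappa_m/(1-\rho(L+S_0))]$, whatever the length of the road.
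\end{remark}

\begin{remark}
The bound in Theorem \ref{thm:exact}(i) remains valid under any further requirement on the laws. The constructions in Theorems \ref{thm:exact} and \ref{thm:string}, on the other hand, concern only the asymptotic rate. We do not bound their order, gains, or transient peaks, and we do not claim that they are $\theta$-safe.
\end{remark}

\section{Numerical Examples}\label{sec:num}
We evaluate the formulas above for the data of \cite{psi}: $P=320$~m, $L=4.5$~m, $S_0=4$~m, $V_f=29$~m/s, and a nominal headway of $1.5$~s. No simulation is involved.

\subsection{High Density Traffic Regime}
For $n=8$ identical vehicles, $T=12$~s. No law exceeds the rate $\kappa_8/T\approx0.77$~s$^{-1}$, and string stable laws reach every rate below $8/T\approx0.67$~s$^{-1}$. A law that guarantees the full headway of $1.5$~s during transients is limited to about $0.195$~s$^{-1}$, by Remark \ref{rem:flow}.

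\subsection{Low Density Traffic Regime With Coordination}
For $n=4$ at the speed $V_f$, $T\approx9.86$~s. In the symmetrical configuration with identical laws, the supremum of the rate is $16/T\approx1.62$~s$^{-1}$. The $2$-platoon configuration simulated in \cite{psi} has the same $T$, but its rate is unbounded. On a road of $3200$~m with $n=m=20$, we have $T\approx104.5$~s, and the best string stable rate lies between $0.076$ and $0.079$~s$^{-1}$.

\section{Conclusion}\label{sec:concl}
We determined how fast LTI predecessor-following laws can bring a ring road to equilibrium. If one law must serve all $n\in[N/2,N]$, the best rate is asymptotically $2\pi/(Nh)$, and a retuning of the controller of \cite{psi} attains it while guaranteeing half of the nominal headway. For $m\ge3$ identically controlled platoons the supremum is $\kappa_m/T$, and for $m\le2$ it is infinite. Communicated accelerations change none of these values. Two constants are only bracketed here: the one in Theorem \ref{thm:unknown}(iii), and the string stable optimum for a fixed $m\ge3$, which lies in $[8,\kappa_m]$. Our bounds do not address time-varying laws, nonlinear laws, or relayed information.

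\appendices
\section{Proof of Theorem \ref{thm:unknown}}\label{app:A}
Let $\mathcal S=\{jt:\ t\in\mathbb R,\ |t|\ge2\pi\}$. The map $J(Z)=\pi(Z-1/Z)$ sends $\re Z>0$ conformally onto $\mathbb C\setminus\mathcal S$. We use two classical facts about a holomorphic function $Z$ with $\re Z\ge0$ on $\re z>-c$, where $c>0$ \cite{ahlfors}. The Schwarz--Pick lemma gives
\begin{equation}\label{eq:pick}
|Z'(0)|\le\re Z(0)/c .
\end{equation}
The Julia--Wolff lemma says that $a=\lim_{x\to+\infty}Z(x)/x$ exists in $[0,\infty)$ and that $\re Z(z)\ge a(\re z+c)$.

\subsection{Upper Bounds}
Let $c>0$. Suppose that, along a sequence $N\to\infty$, there are laws with transfer functions $G_N$ such that $\gamma_n\ge c/(Nh)$ for all $n\in[N/2,N]$. Define
\begin{equation*}
f_N(z)=N\Big[1-G_N\Big(\frac z{Nh}\Big)\Big],\qquad \re z>-c .
\end{equation*}
These functions are real and meromorphic, with $f_N(0)=0$ and $f_N'(0)=1$. By \eqref{eq:chi}, $f_N$ omits $N(1-e^{\mp2\pi jk/n})$ whenever $n\in[N/2,N]$ and $0<k<n$. Given $t\ge2\pi$, take $k=\lfloor t/(2\pi)\rfloor$ and $n=\lfloor2\pi kN/t\rfloor$. Since $2\pi k/t\in(\frac12,1]$, this choice is allowed for large $N$, and the omitted values tend to $\pm jt$.

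Apply this to three points of $\mathcal S$. After composition with M\"obius maps that tend to the identity, the $f_N$ omit three fixed values. By Montel's theorem, a subsequence converges locally uniformly, in the spherical metric, to a real meromorphic $f$ with $f(0)=0$ and $f'(0)=1$. By Hurwitz's theorem on zeros of limits, $f$ omits $\mathcal S$. As an open map, it then omits $\infty$ as well. Hence $f=J(Z)$ for a real holomorphic $Z$ with
\begin{equation*}
\re Z>0,\qquad Z(0)=1,\qquad Z'(0)=\frac1{2\pi}.
\end{equation*}
Now \eqref{eq:pick} gives $c\le2\pi$. This proves the upper bounds in (i) and (ii).

Suppose in addition that the laws are $\theta$-safe, with $\frac12<\theta<1$. The function $M_N$ in \eqref{eq:M} has a nonnegative impulse response, and $M_N(0)=(1-\theta)h$. Thus $M_N\ge0$ on the positive real axis, and $|M_N|\le(1-\theta)h$ on $\re s\ge0$. We have $f_N=z(\theta G_N+M_N/h)$ and $G_N=1-f_N/N\to1$, where $G_N$ and $M_N$ are evaluated at $z/(Nh)$. Also, $|G_N|\le1$ on $\re s\ge0$. Passing to the limit gives
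\begin{equation}\label{eq:safelimit}
f(x)\ge\theta x\quad(x>0),\qquad |f(z)-\theta z|\le(1-\theta)|z|\ \text{ and }\ \re f(z)\ge0\quad(\re z\ge0).
\end{equation}
In particular, $Z(x)\ge f(x)/\pi\ge\theta x/\pi$ for $x>0$, so the Julia--Wolff lemma yields
\begin{equation}\label{eq:julia}
\re Z(z)\ge\theta(\re z+c)/\pi .
\end{equation}
We may therefore apply \eqref{eq:pick} to $Z(z)-\theta(z+c)/\pi$. This gives $\frac\theta\pi-\frac1{2\pi}\le\frac1c-\frac\theta\pi$, that is, $c\le2\pi/(4\theta-1)$.

For the second bound, take $z=jt$ with $t=5\pi/(2(2\theta-1))$. By \eqref{eq:safelimit}, $|f|\ge5\pi/2$ and $0\le\re f\le(1-\theta)t$ at this point. The identity $\re f=\pi(1-|Z|^{-2})\re Z$ shows that $|Z|\ge1$. Since $|Z|+1/|Z|\ge|f|/\pi\ge5/2$, it follows that $|Z|\ge2$. Together with \eqref{eq:julia}, this gives $\frac34\theta c\le(1-\theta)t$, so
\begin{equation*}
c\le\frac{10\pi}{3(2\theta-1)}\cdot\frac{1-\theta}{\theta}.
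\end{equation*}
For $\theta\ge\frac56$, this is at most $5\pi(1-\theta)/\theta$. For $\frac12\le\theta\le\frac56$, the first bound is already at most $5\pi(1-\theta)/\theta$, because the concave function $5(4\theta-1)(1-\theta)-2\theta$ is positive at both endpoints. This proves the upper bound in (iii).

\subsection{Lower Bounds}
Fix $\beta$ with $\max\{\theta,\frac12\}<\beta<1$. Choose $\tau_1>\tau_2>\tau_3>0$ with $\tau_1>\theta h$ and $\tau_1+\tau_2=\beta h$. Put $k=1/(\tau_1\tau_2\tau_3)$ and $p=2\pi/(Nh)$, and use \eqref{eq:psilaw} with
\begin{equation}\label{eq:gains}
K_a=-\frac1{\tau_1}-\frac1{\tau_2}-\frac1{\tau_3},\quad C_v=k\tau_3,\quad C_p=\beta k,\quad C_s=(1-\beta)k,\quad C_q=pk .
\end{equation}
With $R(s)=(1+\tau_1s)(1+\tau_2s)$, equation \eqref{eq:psiG} becomes
\begin{equation}\label{eq:FQ}
Q=k(\tau_3s^2+s+p),\qquad F=RQ+kps\big[(1-\beta)h-\tau_1\tau_2s\big].
\end{equation}

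\emph{Step 1: safety.} At $p=0$, the polynomials $Q$ and $F$ have simple real roots, so the same holds for small $p$. Denote the roots of $Q$ by $-z_0,-z_3$, where $z_0\to0$ and $z_3\to1/\tau_3$ as $p\to0$. Note that $z_0=p+\tau_3z_0^2>p$. Denote the roots of $F$ by $-b_0,\dots,-b_3$, where $b_0\to0$ and $b_i\to1/\tau_i$ for $i\ge1$. By \eqref{eq:FQ}, $F(-z_0)<0<F(0)$, so $0<b_0<z_0$. For large $N$ we also have $b_2<z_3$ and $1/b_1>\theta h$. Thus $A$ is Hurwitz, and
\begin{equation*}
G=\frac{\tilde G}{1+s/b_1},\qquad \tilde G=\frac{1+s/z_0}{1+s/b_0}\cdot\frac{1+s/z_3}{1+s/b_2}\cdot\frac1{1+s/b_3}.
\end{equation*}
For $0<b<z$, the function $\frac{1+s/z}{1+s/b}=\frac bz+\frac{1-b/z}{1+s/b}$ is the Laplace transform of a probability measure on $[0,\infty)$. Hence so are $\tilde G$ and $G$. Moreover, $(1-\tilde G)/s$ is the transform of the tail function of the measure belonging to $\tilde G$. Therefore
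\begin{equation*}
M=\frac{1-\tilde G}{s}+\Big(\frac1{b_1}-\theta h\Big)G
\end{equation*}
has a nonnegative impulse response, and the law is $\theta$-safe.

\emph{Step 2: the rate.} Define
\begin{equation*}
f_\beta(w)=\beta w+(1-\beta)\frac w{1+w}=\frac{w(1+\beta w)}{1+w}.
\end{equation*}
Call $x$ \emph{admissible} if $0<x<(1-\beta)/\beta$ and $2\pi f_\beta$ omits $\mathcal S$ on $\re w\ge-x$. In particular, $x<1$. We claim that, for admissible $x$ and large $N$,
\begin{equation}\label{eq:claim}
\gamma_n>xp=\frac{2\pi x}{Nh}\qquad\text{for all }2\le n\le N .
\end{equation}
Suppose not. Then, along a sequence $N\to\infty$, there are $n\le N$ and $s_N\ne0$ with $\re s_N\ge-xp$ and $F(s_N)^n=Q(s_N)^n$. Since $z_0>p$, we have $Q(s_N)\ne0$. Hence $1/G(s_N)=e^{j\vartheta_N}$, where $\vartheta_N=0$ or $2\pi/N\le|\vartheta_N|\le\pi$. After passing to a subsequence, $w_N=s_N/p$ has a finite limit or tends to infinity.

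Assume first that $w_N\to w$, so $\re w\ge-x$. By \eqref{eq:FQ}, the functions $N[1/G(p\,\cdot)-1]$ converge to $2\pi f_\beta$ locally uniformly on the half-plane to the right of $-1$. It follows that $N\vartheta_N$ is bounded and that $2\pi f_\beta(w)=j\lim N\vartheta_N$. By admissibility, $\vartheta_N=0$ for large $N$. Then $f_\beta(w)=0$, so $w=0$. The approximating functions now have two distinct zeros, $0$ and $w_N$, which tend to a simple zero of the limit. This contradicts Hurwitz's theorem.

Assume next that $|w_N|\to\infty$. By \eqref{eq:FQ},
\begin{equation*}
\frac1G=R\,(1+pE),\qquad E(s)=\frac{(1-\beta)h-\tau_1\tau_2s}{R(s)\,(1+\tau_3s+p/s)} .
\end{equation*}
The sequence $E(s_N)$ is bounded, because $p/s_N\to0$ and $\re s_N\ge-xp$. Hence $|R(s_N)|\to1$. This forces $s_N\to0$, since $R$ tends to infinity with $s$ and $|R|>1$ on $\{\re s\ge0\}\setminus\{0\}$. Consequently $E(s_N)\to(1-\beta)h$. We also have $|R(s_N)|\ge(1-\tau_1xp)(1-\tau_2xp)\ge1-\beta hxp$. Therefore
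\begin{equation*}
1=|1/G(s_N)|\ge1+(1-\beta-\beta x)hp+o(p)>1
\end{equation*}
for large $N$. This contradiction proves \eqref{eq:claim}.

\emph{Step 3: admissible values.} Every $0<x<(1-\beta)/(2\beta)$ is admissible. To see this, let $\re w\ge-x$ and $\re f_\beta(w)=0$. Then $\re\frac w{1+w}=-\frac{\beta}{1-\beta}\re w<\frac12$, which means that $|w|<1$. Also $\re w>-\frac12$, which means that $|\frac w{1+w}|<1$. Thus $|f_\beta(w)|<1$, as required. For $\theta>\frac12$, we let $x\uparrow(1-\beta)/(2\beta)$ and then $\beta\downarrow\theta$ in \eqref{eq:claim}. This gives the lower bound in (iii).

Finally, let $\theta\le\frac12$ and fix $0<x<1$. The function $2\pi f_{1/2}(w)=J(1+w)$ omits $\mathcal S$ on $\re w\ge-x$. On this half-plane,
\begin{equation*}
\re f_\beta(w)\ge-\beta x+(1-\beta)\big(1-|1+w|^{-1}\big).
\end{equation*}
For all $\beta$ close to $\frac12$, the right side is positive outside one fixed compact subset of the half-plane. On that subset, $f_\beta\to f_{1/2}$ uniformly as $\beta\downarrow\frac12$. Since $\mathcal S$ is closed, $x$ is admissible for some $\beta>\frac12$. Letting $x\uparrow1$ gives the lower bounds in (i) and (ii). \hfill$\square$

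\section{Proof of Theorem \ref{thm:exact}}\label{app:B}
We first compute the extremal function. The lifting argument at the end of the next proof is the standard one for Hurwitz coverings \cite{hurwitz,minda}.

\begin{lemma}\label{lem:cover}
Let $m\ge3$, and let $X$ be the Riemann sphere with the $m$-th roots of unity removed.
\begin{enumerate}[label=(\alph*)]
\item There is a real meromorphic $\Phi$ on $\D$ with $\Phi(0)=1$, $\Phi'(0)=-2\kappa_m/m$, and $\Phi(\D\setminus\{0\})\subset X$, which vanishes at some $q_0\in(0,1)$.
\item If $W$ is meromorphic on $\D$, $W(0)=1$, and $W(\D\setminus\{0\})\subset X$, then $|W'(0)|\le2\kappa_m/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha=1/m$ and
\begin{equation*}
\Delta=\Big\{\sigma:\ \re\sigma<0,\quad 0<\im\sigma<\pi,\quad \big|\sigma-\tfrac{j\pi}2\big|>\frac{\pi}{2\cos\pi\alpha}\Big\}.
\end{equation*}
This is a geodesic triangle in the hyperbolic half-plane $\re\sigma<0$. Its vertices are $\infty$, $\sigma_1=-\frac\pi2\tan\pi\alpha$, and $\sigma_1+j\pi$, with angles $0$, $\pi\alpha$, and $\pi\alpha$. Let $x(\sigma)$ map $\Delta$ conformally onto the upper half-plane and send these vertices to $0$, $1$, and $\infty$. Then $(1-x)^\alpha$ maps $\Delta$ onto the sector $-\pi/m<\arg<0$, and it sends the vertices to $1$, $0$, and $\infty$.

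The reflected copies of $\Delta$ tile the half-plane, and Schwarz reflection extends $(1-x)^\alpha$ to all of it \cite{caratheodory}. The $2m$ triangles around each finite vertex are mapped one-to-one onto the $2m$ sectors of opening $\pi/m$. The ideal vertices correspond to the $m$-th roots of unity. The extension is therefore the universal covering of $X$. It is real on both horizontal sides of $\Delta$, so it has period $2\pi j$. Hence it equals $\Phi(q)$ with $q=e^\sigma$, where $\Phi:\D\setminus\{0\}\to X$ is a real covering map. It vanishes at $q_0=e^{\sigma_1}$.

Near $q=0$, the function $x$ maps a half-disc conformally into the upper half-plane, with real values on the diameter. By reflection, $x=\Lambda q+O(q^2)$ for some $\Lambda>0$. Thus $\Phi(0)=1$ and $\Phi'(0)=-\Lambda/m$.

It remains to find $\Lambda$. By Schwarz's theorem on circular triangles \cite{caratheodory}, the inverse map $\sigma(x)$ is a ratio of two solutions of a hypergeometric equation with exponent differences $0,\alpha,\alpha$ at $0,1,\infty$. We may take the parameters $(a,b;1)$ with $a=\frac12$ and $b=\frac12-\alpha$. Hence $\sigma$ is a M\"obius function of
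\begin{equation*}
\sigma_0(x)=-\frac{\Gamma(a)\Gamma(b)}{\Gamma(a+b)}\cdot\frac{{}_2F_1(a,b;a+b;1-x)}{{}_2F_1(a,b;1;x)} .
\end{equation*}
The logarithmic expansion \cite[15.3.10]{as} gives
\begin{equation*}
\sigma_0(x)=\log x+\psi(a)+\psi(b)-2\psi(1)+o(1)\qquad(x\downarrow0).
\end{equation*}
Since $\sigma(x)=\log x-\log\Lambda+o(1)$, the M\"obius function is a translation. Gauss's formula ${}_2F_1(a,b;1;1)=\Gamma(1-a-b)/(\Gamma(1-a)\Gamma(1-b))$ \cite[15.1.20]{as} and the reflection formula for $\Gamma$ give
\begin{equation*}
\sigma_0(1)=-\frac{\pi\sin\pi(a+b)}{\sin\pi a\,\sin\pi b}=-\pi\tan\pi\alpha .
\end{equation*}
Since $\sigma(1)=\sigma_1$, we obtain $\sigma=\sigma_0+\frac\pi2\tan\pi\alpha$. Consequently,
\begin{equation*}
\log\Lambda=2\psi(1)-\psi(\tfrac12)-\psi(\tfrac12-\alpha)-\tfrac\pi2\tan\pi\alpha .
\end{equation*}
The identities $\psi(1)-\psi(\frac12)=\log4$ and $\pi\tan\pi\alpha=\psi(\frac12+\alpha)-\psi(\frac12-\alpha)$ show that $\Lambda=2\kappa_m$. This proves (a).

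For (b), define $f=\Phi^{-1}\circ W$ near $0$, using the local inverse of $\Phi$ that sends $1$ to $0$. A small circle about $0$ generates the fundamental group of $\D\setminus\{0\}$, and $f$ provides a closed lift of its image under $W$. By the lifting criterion, $f$ extends to a holomorphic map $\D\to\D$ with $f(0)=0$ and $\Phi\circ f=W$. The Schwarz lemma gives $|W'(0)|\le|\Phi'(0)|$.
\end{proof}

\subsection{Proof of Part (i)}
We may assume $\gamma>0$. Let $W=G_1\cdots G_\ell$, so that $W(0)=1$ and $W'(0)=-T/m$. By \eqref{eq:chi}, $W(s)^m\ne1$ for every $s\ne0$ with $\re s>-\gamma$. The map $q\mapsto2\gamma q/(1-q)$ sends $\D$ onto this half-plane, fixes $0$, and has derivative $2\gamma$ there. Lemma \ref{lem:cover}(b) gives $2\gamma T/m\le2\kappa_m/m$. \hfill$\square$

\subsection{From Transfer Functions to Laws}
From now on, fix $\gamma_0>0$, and put
\begin{equation*}
\HH=\{s\in\mathbb C:\ \re s\ge-\gamma_0\},\qquad q=\frac{s}{s+2\gamma_0}.
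\end{equation*}
We regard a function of $s$ also as a function of $q$. The set $\HH\cup\{\infty\}$ corresponds to $\overline\D$, the points $s=0,\infty$ correspond to $q=0,1$, and $dq/ds=1/(2\gamma_0)$ at $0$. A rational function of $q$ that is finite at $q=1$ is a proper rational function of $s$.

\begin{lemma}\label{lem:real}
Let $G_1,\dots,G_n$ be proper real rational functions of $s$ with $G_i(0)=1$ and $G_i'(0)=-h_i$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $\prod_iG_i$ does not take the value $1$ on $\HH\setminus\{0\}$;
\item no point of $\HH$ is a pole of one $G_i$ and a zero of another;
\item $|\prod_iG_i(\infty)|<1$.
\end{enumerate}
Then there are laws without V2V, with time headways $h_i$, for which $\gamma>\gamma_0$. Equal $G_i$ receive equal laws. If $|G_i|\le1$ on $\re s\ge0$, then law $i$ is string stable.
\end{lemma}
\begin{proof}
Write $G_i=Q_i/F_i$ in lowest terms. For small $\varepsilon\ge0$, let $t_i=1-3\varepsilon/h_i$ and
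\begin{equation*}
G_i^\varepsilon(s)=\frac{G_i(t_is)}{(1+\varepsilon s)^3},\qquad
\chi_\varepsilon(s)=(1+\varepsilon s)^{3n}\prod_iF_i(t_is)-\prod_iQ_i(t_is).
\end{equation*}
This modification preserves \eqref{eq:interp}. It also preserves the bound $|G_i|\le1$ on $\re s\ge0$ when that bound holds.

By (a), (b), and $\chi_0'(0)\ne0$, the polynomial $\chi_0/s$ has no zero in $\HH$. By (c), there are $R_0,\delta>0$ such that $\prod_iF_i(t_is)\ne0$ and $|\prod_iG_i(t_is)|\le1-\delta$ for $|s|\ge R_0$ and all small $\varepsilon$. Since $|1+\varepsilon s|\ge1-\varepsilon\gamma_0$ on $\HH$, the polynomial $\chi_\varepsilon$ has no zero in $\HH\cap\{|s|\ge R_0\}$ for small $\varepsilon$. On the rest of $\HH$, $\chi_\varepsilon/s\to\chi_0/s$ uniformly. We can therefore fix $\varepsilon>0$ such that $\chi_\varepsilon/s$ has no zero in $\HH$.

Now write one $G_i^\varepsilon$ as $Q/F$ in lowest terms, with $F$ monic of degree $d$. Then $d\ge3$ and $\deg Q\le d-3$. Write $(F-Q)/s=s^2E+e_1s+e_0$, where $E$ is a monic polynomial of degree $d-3$. The law
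\begin{equation*}
E(s)\,u_e=Q(s)\,(y_e-S_0)-e_1a_e-e_0v_e
\end{equation*}
is proper and has an observer-form realization with $d-3$ states. Substituting $u_e=s^2v_e$, $a_e=sv_e$, and $y_e-S_0=(v_l-v_e)/s$ gives $Fv_e=Qv_l$. The controlled vehicle has $d$ states, and $Q$ and $F$ are coprime. Hence $\det(sI-A)=F$, and there are no hidden modes. The law thus has time headway $h_i$, and it is string stable under the stated condition. The characteristic polynomial of the resulting ring divides $\chi_\varepsilon$, so $\gamma>\gamma_0$.
\end{proof}

We also need factors that contribute no slow modes. Fix an integer $\mu>2\gamma_0\max_ih_i$, put $\tau=1/(2\gamma_0)$, and define
\begin{equation}\label{eq:fast}
U_i(s)=\Big(\frac{1+\tau s}{1+(\tau+h_i/\mu)s}\Big)^{\mu}.
\end{equation}
Then $U_i(0)=1$, $U_i'(0)=-h_i$, and $U_i$ has no zero or pole in $\HH\cup\{\infty\}$. Suppose that $W$ is a proper real rational function of $s$ such that
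\begin{equation}\label{eq:W}
W(0)=1,\qquad W'(0)=-T/m,\qquad |W(\infty)|<1,\qquad W^m\ne1\ \text{ on }\HH\setminus\{0\}.
\end{equation}
Define
\begin{equation}\label{eq:split}
G_i=U_i\quad(1\le i<\ell),\qquad G_\ell=\frac{W}{U_1\cdots U_{\ell-1}},\qquad G_{i+\ell}=G_i .
\end{equation}
These functions satisfy the hypotheses of Lemma \ref{lem:real}. Indeed, $G_\ell'(0)=-h_\ell$, their product is $W^m$, and only the copies of the single function $G_\ell$ can have zeros or poles in $\HH$. Thus every $W$ as in \eqref{eq:W} yields an $m$-symmetric design without V2V with $\gamma>\gamma_0$.

\subsection{Proof of Part (ii)}
Let $\nu=\gamma_0T/\kappa_m\in(0,1)$, take $\Phi$ and $q_0$ from Lemma \ref{lem:cover}, and put
\begin{equation*}
b(s)=q_0+\frac{\nu-q_0}{1+\varepsilon s}.
\end{equation*}
For small $\varepsilon>0$, the values of $b$ on $\HH\cup\{\infty\}$ lie in the closed disc whose diameter joins $q_0$ and $q_0+(\nu-q_0)/(1-\varepsilon\gamma_0)$. Fix $\varepsilon$ so that both points lie in $(0,1)$. Then $0<|b|<1$ on $\HH\cup\{\infty\}$.

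The function $W_0=\Phi(qb)$ is real and meromorphic near $\overline\D$. At $s=0$ it has the value $1$ and the $s$-derivative $-(2\kappa_m/m)\,\nu/(2\gamma_0)=-T/m$. At $s=\infty$ it equals $\Phi(q_0)=0$. Moreover, $W_0^m\ne1$ on $\overline\D\setminus\{0\}$. So $W_0$ satisfies \eqref{eq:W}, and it only remains to make it rational.

Write $W_0=f/d$, where $d$ is a real polynomial in $q$ whose zeros are the poles of $W_0$ in $\overline\D$, counted with multiplicity. Then $f$ is holomorphic near $\overline\D$, and $(d^m-f^m)/q$ has no zero in $\overline\D$. The Taylor polynomials $f_k$ of $f$ at $q=0$ converge uniformly near $\overline\D$, and for $k\ge1$ they preserve the value and derivative at $0$. For large $k$, the polynomial $(d^m-f_k^m)/q$ has no zero in $\overline\D$, and $|f_k(1)/d(1)|<1$. Hence $W=f_k/d$ is rational and satisfies \eqref{eq:W}. \hfill$\square$

\section{Proof of Theorem \ref{thm:string}}\label{app:C}
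We keep the notation of Appendix \ref{app:B}. The set $\{\re s\ge0\}\cup\{\infty\}$ corresponds to the disc $\K=\{|q-\frac12|\le\frac12\}$. Call $G$ \emph{strict} if it is real and holomorphic near $\K$, equals $1$ at $0$, satisfies $|G|<1$ on $\K\setminus\{0\}$, and $|G|^2$ on the line $s=j\omega$ has a negative second derivative at $\omega=0$. Each $U_i$ in \eqref{eq:fast} is strict.

\begin{lemma}\label{lem:open}
Let $G$ be strict. Suppose that real holomorphic functions $G^{(k)}$, equal to $1$ at $0$, converge to $G$ uniformly on a neighborhood of $\K$. Then $|G^{(k)}|\le1$ on $\K$ for large $k$.
\end{lemma}
\begin{proof}
On $s=j\omega$, the function $|G^{(k)}|^2$ is even in $\omega$ and equals $1$ at $\omega=0$. By Cauchy's estimates, for large $k$ its second derivative is negative on a fixed interval around $0$. So it is at most $1$ on that interval. On the remaining arc of $\partial\K$, $|G|$ is bounded away from $1$, and uniform convergence applies. The maximum principle completes the proof.
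\end{proof}

Let $\lambda(q)=16q-128q^2+\cdots$ be the elliptic modular function, written in terms of the nome $q\in\D$. We use three classical facts \cite{borwein}. First, $\lambda$ vanishes only at $q=0$. Second,
\begin{equation}\label{eq:prod}
1-\lambda(q)=\prod_{k\ \mathrm{odd}}\Big(\frac{1-q^k}{1+q^k}\Big)^8 .
\end{equation}
Third,
\begin{equation}\label{eq:modular}
1-\lambda(e^{-t})=\lambda(e^{-\pi^2/t}),\qquad \re t>0 .
\end{equation}
Taking logarithms in \eqref{eq:prod} gives $1-\lambda=e^{-\varphi}$, where
\begin{equation*}
\varphi(q)=16\sum_{k\ \mathrm{odd}}\frac{d_k}{k}\,q^k=16q+O(q^3)
\end{equation*}
and $d_k$ is the sum of the divisors of $k$. The next lemma is the reason why the modular function is compatible with string stability.

\begin{lemma}\label{lem:phi}
We have $\re\varphi(q)>0$ for all $q\in\K\setminus\{0,1\}$.
\end{lemma}
\begin{proof}
Write $q=re^{j\vartheta}$, where $|\vartheta|<\pi/2$, $0<r\le\cos\vartheta$, and $r<1$. We have $d_{2i+1}\le1+3+\dots+(2i+1)=(i+1)^2$. Put
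\begin{equation*}
S(x)=\sum_{i\ge0}(i+1)^2x^i=\frac{1+x}{(1-x)^3}.
\end{equation*}

Suppose first that $r\le0.4$. For odd $k$, $|\cos k\vartheta|\le k\cos\vartheta$. Separating the term $k=1$ gives
\begin{equation*}
\re\varphi(q)\ge16r\cos\vartheta\,\big(2-S(r^2)\big)>0,
\end{equation*}
because $S(0.16)=1.16/0.592704<2$.

Suppose next that $r>0.4$. Then $q=e^{-t}$ with $t=u-j\vartheta$ and $0<u<1$. From $e^{-u}\le\cos\vartheta\le e^{-\vartheta^2/2}$ we get $\vartheta^2\le2u$. Therefore
\begin{equation*}
\re\frac1t=\frac{u}{u^2+\vartheta^2}\ge\frac1{u+2}>\frac13 .
\end{equation*}
The point $\tilde q=e^{-\pi^2/t}$ thus satisfies $|\tilde q|<e^{-\pi^2/3}<0.04$. Hence $|\varphi(\tilde q)|\le16|\tilde q|\,S(|\tilde q|^2)<0.65<\log2$. By \eqref{eq:modular},
\begin{equation*}
e^{-\re\varphi(q)}=|\lambda(\tilde q)|=|1-e^{-\varphi(\tilde q)}|\le e^{|\varphi(\tilde q)|}-1<1 .\qedhere
\end{equation*}
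\end{proof}

\subsection{Proof of Part (i)}
Let $\nu=\gamma_0T/8\in(0,1)$, and define
\begin{equation*}
G_i^0=\exp\Big(-\frac{h_i}{T}\,\varphi(\nu q)\Big).
\end{equation*}
This function is real and holomorphic near $\overline\D$. At $0$ it has the value $1$ and the $s$-derivative $-(h_i/T)\,16\nu/(2\gamma_0)=-h_i$. If $q\in\K\setminus\{0\}$, then $\nu q\in\K\setminus\{0,1\}$, so $|G_i^0|<1$ by Lemma \ref{lem:phi}. On $s=j\omega$ we have $\re q=\omega^2/(\omega^2+4\gamma_0^2)$, and hence $\re\varphi(\nu q)=4\nu\omega^2/\gamma_0^2+O(|\omega|^3)$. Thus $G_i^0$ is strict. Moreover,
\begin{equation*}
\frac1q\Big(1-\prod_{i=1}^nG_i^0\Big)=\frac{\lambda(\nu q)}{q}
\end{equation*}
has no zero in $\overline\D$.

Let $G_i$ be the Taylor polynomial of $G_i^0$ in $q$, of the same large degree for every $i$. The values and derivatives at $0$ are unchanged. By uniform convergence near $\overline\D$, conditions (a) and (c) of Lemma \ref{lem:real} hold. Condition (b) holds because no $G_i$ has a pole in $\HH$. By Lemma \ref{lem:open}, $|G_i|\le1$ on $\K$. Vehicles with equal headways have equal $G_i$, so Lemma \ref{lem:real} gives the required $m$-symmetric design. \hfill$\square$

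\subsection{Proof of Part (ii)}
Let $W_0=U_1\cdots U_\ell$. Then $|W_0|<1$ on $\K\setminus\{0\}$, and $1-W_0$ has a simple zero at $0$. Hence
\begin{equation*}
Y=\frac{1-W_0}{q\,(1+W_0)}
\end{equation*}
is holomorphic and has no zero on a disc that is concentric with $\K$ and slightly larger. Write $Y=Y(0)e^{g}$, where $g$ is real and holomorphic and $g(0)=0$. Take the Taylor polynomials of $g$ at $q=\frac12$ and subtract their values at $0$. This gives real polynomials $g_k$ with $g_k(0)=0$ that converge to $g$ uniformly near $\K$. For sufficiently large integers $l_k>\max_{\overline\D}|g_k|$, the real polynomials
\begin{equation*}
Y_k=Y(0)\,(1+g_k/l_k)^{l_k}
\end{equation*}
converge to $Y$ uniformly near $\K$. They have no zero in $\overline\D$, and $Y_k(0)=Y(0)$.

Put $W_k=(1-qY_k)/(1+qY_k)$. On $\overline\D$, this function never equals $-1$, and it equals $1$ only at $q=0$. Since $m\le2$, it follows that $W_k^m\ne1$ on $\overline\D\setminus\{0\}$. The function $W_k$ has the same value and derivative at $0$ as $W_0$. It converges to $W_0$ uniformly near $\K$, because $1+qY=2/(1+W_0)$ has no zero there. So $W_k$ satisfies \eqref{eq:W} for large $k$.

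Use $W=W_k$ in \eqref{eq:split}. The functions $G_i=U_i$, $i<\ell$, are strict, and $G_\ell$ converges to the strict function $U_\ell$ near $\K$. By Lemma \ref{lem:open}, all $G_i$ are bounded by $1$ on $\K$ for large $k$. Lemma \ref{lem:real} completes the proof. \hfill$\square$

\end{document}
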